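\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}
\newtheorem{fact}{Fact}
\newtheorem*{assum}{Assumption}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{On creating diffuseness of information by cheap talk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
He and Sun obtained pure strategy equilibria in games with incomplete information by assuming that every player's information is diffuse relative to its payoff-relevant part. We ask whether players can create this diffuseness by private cheap talk that is itself in pure strategies. Types are independent and atomless, action spaces are compact metric, and payoffs are continuous in actions and are sums of terms attached to prescribed groups of players. Let $\kappa$ be the size of the smallest set of the $n$ players that lies in no such group. With a finite number of rounds, at least two, all these games have pure strategy equilibria if and only if the number of relatively diffuse players is at least $0$ when $\kappa=2$, at least $1$ when $3\le\kappa\le n$, and at least $2$ when payoffs are unrestricted. Infinitely long talk changes the answer exactly when $3\le\kappa\le n-1$. In that case a single payoff-irrelevant toss of a fair coin, seen by one player, is enough, while a single toss of a biased coin is not.

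\smallskip
\textbf{JEL classification}: C62; C72; D82; D83

\smallskip
\textbf{Keywords}: Game with incomplete information; Pure strategy equilibrium; Relative diffuseness; Undistinguishable purification; Cheap talk
\end{abstract}

\newpage
\tableofcontents
\newpage
\setlength{\parskip}{4pt}

\section{Introduction}\label{sec-intro}

Independent and atomless private information guarantees a pure strategy equilibrium when values are private and action sets are finite; see \cite{RR1982} and \cite{MW1985}. The guarantee is lost when action sets are uncountable, as shown by \cite{KRS1999}. \cite{HS2014} identified the missing ingredient. They separate the information on which a player may act from the information that enters payoffs, and they require the former to be strictly richer on every nonnegligible event. If every player has this ``relative diffuseness'', then a pure strategy equilibrium exists, and mixed strategies based on the payoff-relevant information have ``undistinguishable purifications''. Conditions of this kind are also necessary. \cite{KZ2014} showed this for saturated spaces, and \cite{HSSZ2021} gave a necessary and sufficient condition that covers correlated types and interdependent payoffs. In all of this work the information is given in advance.

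He and Sun mention communication, in a footnote, as a possible source of the additional information. This paper examines that suggestion. \emph{Can players who lack relative diffuseness produce it by talking to one another, when the talk must also be in pure strategies?} There are two obstacles. Whatever such a player says is a function of her payoff-relevant type, so the listener may be able to exploit it. In addition, the listener cannot use the message to surprise its sender.

The answer depends on which players interact. Suppose that payoffs are sums of terms, each involving one of several prescribed groups of players. Let $\kappa$ be the size of the smallest set of the $n$ players that is contained in no group. Thus $\kappa=2$ for games on an incomplete network, $\kappa=3$ when $n\ge3$ and the groups are all the pairs, and $\kappa=\infty$ for unrestricted games. We assume independent atomless types, compact metric action spaces, payoffs continuous in actions, and a private channel between any two players. The table shows what it takes for all games with the given groups to have a pure strategy Nash equilibrium after talk. Here ``RD'' stands for ``relatively diffuse''.

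\begin{center}
\begin{tabular}{l|l|l}
 & finitely many ($\ge2$) rounds & infinitely many rounds\\ \hline
$\kappa=2$ & nothing & nothing\\
$3\le\kappa\le n-1$ & one RD player & one fair coin toss suffices\\
$\kappa=n\ge3$ & one RD player & one RD player\\
$\kappa=\infty$ & two RD players & two RD players
\end{tabular}
\end{center}

Seven of the eight entries are necessary and sufficient conditions. In the remaining one, the coin can be neither dropped nor replaced by a biased coin. For pairwise interactions, the table separates three players from four. Four players who talk forever can turn one random bit into all the randomization that any of them needs. Three players cannot do so with any countably-valued supply of payoff-irrelevant information, if their payoff-relevant information is atomless. Under each condition in the table, every mixed strategy equilibrium based on the payoff-relevant information has an undistinguishable purification, and the conversation that achieves it depends only on the groups and the information spaces.

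Several of our tools come from earlier work. Randomizing on events that are secret from the other players goes back to \cite{Aumann1974}. Adding up several players' contributions is the jointly controlled lottery of \cite{AM1995}, and infinitely long talk was studied by \cite{AH2003}. The literature on unmediated communication, such as \cite{Forges1990} and \cite{Barany1992}, allows free private randomization and uses it to produce correlation. Here private randomization is the thing to be produced. \cite{CHLS2019} replace randomization by the agents' own types in mechanism design, where a designer collects the reports.

Cryptographers have studied how much randomness private computation requires. \cite{KM1997} and \cite{GIS2022} count random bits, \cite{KOR1998} reuse bits across computations, and \cite{CR2022} count the parties who need a random source. Our protocols with one or two RD players are standard masking arguments of this kind, and the first stage of our coin protocol iterates the well-known ring protocol for the private computation of parity. Those papers concern computing a given function of the inputs. Our players must instead end with an unlimited amount of secret randomness, drawn from the very inputs they have to protect. The main new steps are the protocol that does this from one bit (Proposition~\ref{prop-coin}) and the proof that nothing short of relative diffuseness does it when $\kappa=n\ge3$ (Lemma~\ref{lem-conservation}).

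Section~\ref{sec-model} describes the games, and Section~\ref{sec-rd} recalls relative diffuseness and defines secret protocols. Section~\ref{sec-exist} states the theorems and shows that existence of equilibria requires a secret protocol. Section~\ref{sec-puri} constructs the purifications. Section~\ref{sec-conclusion} discusses the scope of the results, and Section~\ref{sec-appen} contains the impossibility proofs.

\section{Games with incomplete information and cheap talk}\label{sec-model}

Let $G=\{0,1\}^{\bN}$, a compact metrizable group under coordinatewise addition modulo $2$, and let $\eta$ be the fair coin-tossing measure on $G$. A random element of $G$ is \emph{uniform} if it has distribution $\eta$, and a random bit is uniform if it is fair. By rearranging coordinates, one uniform element of $G$ can be split into countably many independent uniform elements and bits.

The set of players is $I=\{1,\ldots,n\}$, where $n\ge2$. Player $i$ has an information space $(T_i,\cT_i,\lambda_i)$ and a sub-$\sigma$-algebra $\cF_i\subseteq\cT_i$ of payoff-relevant events. The following assumption is in force throughout.

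\begin{assum}[I]
Each $(T_i,\cT_i,\lambda_i)$ is an atomless probability space, each $\cF_i$ is countably generated, and the prior on $T=\times_iT_i$ is $\lambda=\otimes_i\lambda_i$.
\end{assum}

Fix a mapping $\theta_i\colon T_i\to G$ that generates $\cF_i$, and let $\nu_i$ be its distribution. For $e\subseteq I$ we write $\theta_e=(\theta_i)_{i\in e}$, and likewise for other profiles. The subscript $-i$ stands for $I\setminus\{i\}$.

An \emph{interaction structure} is a family $\cK$ of subsets of $I$ that contains all singletons and is closed under taking subsets. Put
$$\kappa=\min\{|C|\colon C\subseteq I,\ C\notin\cK\},$$
with $\kappa=\infty$ if $I\in\cK$. A \emph{$\cK$-game} $\Gamma$ consists of nonempty compact metric action spaces $A_i$ and payoffs of the following form.\footnote{With complete information these are the hypergraphical games of \cite{PR2008}. The games of \cite{HS2014} are those with $\kappa=\infty$ and private values.}

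\begin{assum}[P]
For each $i\in I$,
$$u_i(a,t)=\sum_{e\in\cK,\ i\in e}u_{i,e}\big(a_e,\theta_e(t)\big),$$
where $u_{i,e}\colon A_e\times G^e\to\bR$ is Borel measurable, continuous in $a_e$, and bounded in absolute value by an integrable function of $\theta_e$.
\end{assum}

The game has \emph{private values} if $u_{i,e}$ depends on $\theta_e$ only through $\theta_i$. An $\cF$-measurable mixed strategy of player $i$ is a Borel mapping $g_i$ from the values of $\theta_i$ to the space $\cM(A_i)$ of probability measures on $A_i$. We denote the induced distribution on $G\times A_i$ by $\nu_i\otimes g_i$. Every $\cK$-game has an $\cF$-measurable mixed strategy equilibrium. This is the theorem of \cite{Balder1988}, which requires compact metric action spaces, integrably bounded measurable payoffs that are continuous in actions, and a prior that is absolutely continuous with respect to the product of its marginals.

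For $L\in\{0,1,2,\ldots\}\cup\{\infty\}$, the game $\Gamma^L$ is played as follows. The players learn their types and then talk for $L$ rounds. In each round, each player sends each other player a private message in $G$. After all the rounds, the players choose actions simultaneously and are paid as in $\Gamma$. A \emph{pure strategy} of player $i$ gives each of her messages, and her action, as a jointly measurable function of $t_i$ and the messages she has received in earlier rounds. A \emph{pure strategy equilibrium} is a profile of pure strategies in which no player can raise her ex ante expected payoff by using another pure strategy.

\begin{defn}\label{defn-undis}
A pure strategy profile of $\Gamma^L$, with resulting actions $a_i\colon T\to A_i$, is an \textbf{undistinguishable purification} of an $\cF$-measurable mixed strategy profile $g$ of $\Gamma$ if, for every $e\in\cK$, the family $(\theta_i,a_i)_{i\in e}$ has distribution $\otimes_{i\in e}(\nu_i\otimes g_i)$.
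\end{defn}

For singletons $e$, this is the universal distribution equivalence of \cite{HS2014}. The condition for larger $e$ ensures that each player $i$ has the same expected payoff under the two profiles on every event in $\cF_i$.

\section{Relative diffuseness and secret protocols}\label{sec-rd}

We use the condition of \cite{HS2014} one player at a time.

\begin{defn}
Player $i$ is \textbf{relatively diffuse} if $\cT_i$ is nowhere equivalent to $\cF_i$. That is, there is no $D\in\cT_i$ with $\lambda_i(D)>0$ such that every $\cT_i$-measurable subset of $D$ coincides, up to a null set, with $D\cap F$ for some $F\in\cF_i$.
\end{defn}

The next statement is Fact~1 of \cite{HS2014} applied to the constant mapping $\eta$. It is due to \citet[Lemma~4.4]{HK1984}.

\begin{fact}\label{fact-wheel}
If player $i$ is relatively diffuse, then there is a uniform $w_i\colon T_i\to G$ that is independent of $\theta_i$.
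\end{fact}

For the other players we shall use the following lemma.

\begin{lem}\label{lem-poor}
If player $i$ is not relatively diffuse, then there are $D_i\in\cT_i$ with $\lambda_i(D_i)>0$ and $\delta>0$ with the following properties.
\begin{enumerate}[(1)]
\item Every measurable mapping from $T_i$ to $G$ agrees almost everywhere on $D_i$ with a Borel function of $\theta_i$.
\item For every $R\in\cT_i$ there is a Borel set $B\subseteq G$ such that $\theta_i\in B$ almost everywhere on $R\cap D_i$, and $\lambda_i(R\cap\{\theta_i\in B\})\ge\delta\,\nu_i(B)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $D$ be a set as in the definition. Choose $\delta>0$ so that $H=\{y\colon\lambda_i(D\mid\theta_i=y)\ge\delta\}$ has positive $\nu_i$-measure, and put $D_i=D\cap\{\theta_i\in H\}$. Part (1) follows by treating one coordinate at a time. For (2), write $R\cap D=\{\theta_i\in B'\}\cap D$ up to a null set, and take $B=B'\cap H$. Up to a null set, $R\cap\{\theta_i\in B\}$ contains $D\cap\{\theta_i\in B\}$, whose measure is at least $\delta\nu_i(B)$.
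\end{proof}

A \emph{protocol} of length $L$ consists of a pure rule for every message in the $L$ rounds and, for each player $i$, an \emph{output} $r_i\in G$. The output is a measurable function of her type and all the messages she receives. Messages and outputs are then random variables on $T$. Player $i$'s \emph{view} $\cV_i$ is the $\sigma$-algebra generated by $t_i$ and the messages she receives.

\begin{defn}\label{defn-secret}
A protocol is \textbf{$\cK$-secret} if, for every $e\in\cK$ and $l\in e$, the family $(\theta_k,r_k)_{k\in e\setminus\{l\}}$ is independent of $\cV_l$ and has distribution $\otimes_{k\in e\setminus\{l\}}(\nu_k\otimes\eta)$.
\end{defn}

So, as far as $l$ can tell, the other members of any one of her groups have revealed nothing and hold independent roulette wheels. This is compatible with all outputs being functions of the full profile $\theta_I$.

\section{Existence of pure strategy equilibria}\label{sec-exist}

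Fix the information spaces and the interaction structure. We say that talk of length $L$
\begin{itemize}
\item \textbf{succeeds} if, for every $\cK$-game $\Gamma$, every $\cF$-measurable mixed strategy equilibrium has an undistinguishable purification that is a pure strategy equilibrium of $\Gamma^L$;
\item \textbf{fails} if there is a $\cK$-game $\Gamma$, with bounded payoffs and private values, such that $\Gamma^L$ has no pure strategy equilibrium at all.
\end{itemize}
Success implies that $\Gamma^L$ has a pure strategy equilibrium for every $\cK$-game $\Gamma$. Define
$$d(\cK)=\begin{cases}0&\text{if }\kappa=2,\\ 1&\text{if }3\le\kappa\le n,\\ 2&\text{if }\kappa=\infty.\end{cases}$$

\begin{thm}\label{thm-finite}
Suppose that Assumption~(I) holds and $2\le L<\infty$. Talk of length $L$ succeeds if at least $d(\cK)$ players are relatively diffuse, and it fails otherwise.
\end{thm}

\begin{thm}\label{thm-long}
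Suppose that Assumption~(I) holds and $\kappa\in\{2,n,\infty\}$. Talk of infinite length succeeds if at least $d(\cK)$ players are relatively diffuse, and it fails otherwise.
\end{thm}

In the remaining cases, long talk can do without relatively diffuse players. A \emph{coin} of player $h$ is a measurable $b\colon T_h\to\{0,1\}$ that is independent of $\cF_h$. It is \emph{fair} if $\lambda_h(b=1)=1/2$.

\begin{thm}\label{thm-coin}
Suppose that Assumption~(I) holds and $3\le\kappa\le n-1$. Let $b$ be a coin of some player $h$.
\begin{enumerate}[(1)]
\item If $b$ is fair, then talk of infinite length succeeds.
\item Suppose that $b$ is the only payoff-irrelevant information: up to null sets, $\cT_h=\cF_h\vee\sigma(b)$ and $\cT_i=\cF_i$ for $i\ne h$. If $b$ is not fair, in particular if it is constant, then talk of infinite length fails.
\end{enumerate}
\end{thm}

The proofs are completed in Section~\ref{sec-appen}. All the negative statements use one game, in which the players bet on one another's behavior.

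\begin{prop}\label{prop-test}
There is a $\cK$-game $\Gamma$ with bounded payoffs and private values such that, for every $L$, if $\Gamma^L$ has a pure strategy equilibrium, then there is a $\cK$-secret protocol of length $L$.
\end{prop}

\begin{proof}
Put $\mu_k=\nu_k\otimes\eta$. A \emph{bet} of player $i$ consists of a sign, a nonempty set $X\subseteq I\setminus\{i\}$ with $X\cup\{i\}\in\cK$, and a clopen set $U_k\subseteq G\times G$ for each $k\in X$. Its \emph{payer} is the player $\min X$. There are countably many bets. Enumerate them, and give the $p$-th bet $\beta$ the value
$$v(\beta,z)=\pm2^{-p}\prod_{k\in X}\big(1_{U_k}(z_k)-\mu_k(U_k)\big),\qquad z\in(G\times G)^I.$$
Add a null bet of value $0$, and topologize the resulting set $B_i$ so that the enumerated bets are isolated and converge to the null bet.

Let $A_i=G\times G\times B_i$, with typical element $(z_i,\beta_i)$, where $z_i=(y_i,r_i)$. Define
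$$u_i=v(\beta_i,z)-\sum_{j\colon i\text{ is the payer of }\beta_j}v(\beta_j,z)-\operatorname{dist}(y_i,\theta_i).$$
Collecting terms according to the bettor and the set $X$ shows that Assumption~(P) holds. Continuity at the null bet follows from the factor $2^{-p}$.

Take a pure strategy equilibrium of $\Gamma^L$. Write player $i$'s expected payoff as $\gamma_i-\pi_i-c_i$, following the three terms above. Then $c_i\ge0$ and $\sum_i\gamma_i=\sum_i\pi_i$. A player's own bet affects only the first term of her payoff, and she may choose the null bet. Hence $\gamma_i\ge0$.

For $(t',r')\in T_i\times G$, consider the following pure deviation. Player $i$ talks and bets as her type $t'$ would, and she chooses $z_i=(\theta_i(t_i),r')$. Average over $(t',r')$ with respect to $\lambda_i\otimes\eta$. Her bet and the others' actions have the same joint distribution as in the equilibrium, so the first term still has mean $\gamma_i$. Her choice $z_i$ has distribution $\mu_i$ and is independent of the others' actions. Every bet that she pays contains a factor $1_{U_i}(z_i)-\mu_i(U_i)$, so the second term has mean zero. The third term vanishes.

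None of these deviations is profitable, so $\pi_i+c_i\le0$. Summing over $i$ gives $\sum_i\gamma_i+\sum_ic_i\le0$. Therefore $\gamma_i=0$ and $y_i=\theta_i$ almost surely, for every $i$.

Now fix $e\in\cK$, $l\in e$ and $E\in\cV_l$. Player $l$ can place any given bet on $E$, with either sign, and the null bet elsewhere. Since $\gamma_l=0$,
$$\bE\Big[1_E\prod_{k\in X}\big(1_{U_k}(\theta_k,r_k)-\mu_k(U_k)\big)\Big]=0$$
for all nonempty $X\subseteq e\setminus\{l\}$ and all clopen $U_k$. Writing $1_{U_k}=(1_{U_k}-\mu_k(U_k))+\mu_k(U_k)$ and expanding, we obtain
$$\lambda\big(E\cap\{(\theta_k,r_k)\in U_k\text{ for all }k\in e\setminus\{l\}\}\big)=\lambda(E)\prod_{k\in e\setminus\{l\}}\mu_k(U_k).$$
Clopen rectangles form a $\pi$-system that generates the Borel sets. Thus the equilibrium messages, with the outputs $r_k$, form a $\cK$-secret protocol.
\end{proof}

\begin{rmk}
The failures occur for any prescribed uncountable compact metric action spaces $A_i'$. Each $A_i'$ contains a Cantor set, and hence a copy of the space $A_i$ above. By the extension theorem of \cite{Dugundji1951}, there is a continuous $\sigma_i\colon A_i'\to\cM(A_i)$ that assigns to each point of $A_i$ its Dirac measure. Let the payoff of $i$ at $a'$ be the mean of $u_i$ under $\otimes_k\sigma_k(a_k')$, minus $\operatorname{dist}(a_i',A_i)$. Replacing $a_i'$ by a draw from $\sigma_i(a_i')$ is an average of pure deviations, and it saves the last term. So a pure strategy equilibrium uses actions in $A_i$ almost surely, and the proof above applies.
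\end{rmk}

\section{Undistinguishable purification}\label{sec-puri}

Secrecy describes what a player learns when she follows the protocol. For an equilibrium we must also control what she gains by lying. We first show that lying is useless in a simple class of protocols, and then construct secret protocols in that class.

\subsection{Additive protocols}

Call a protocol \emph{additive} if every coordinate of every message or output of a player is the sum, modulo $2$, of a function of her own type and a fixed finite set of coordinates of the messages she has already received.

\begin{prop}\label{prop-additive}
Suppose that there is an additive $\cK$-secret protocol of length $L$ in which each $(\theta_i,r_i)$ has distribution $\nu_i\otimes\eta$.\footnote{When $\kappa\ge3$ every pair belongs to $\cK$, so the last condition follows from secrecy.} Then talk of length $L$, or of any greater length, succeeds.
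\end{prop}

\begin{proof}
A protocol can be lengthened by rounds in which all messages are $0$, so it is enough to treat length $L$. Let $g$ be an $\cF$-measurable mixed strategy equilibrium of a $\cK$-game. Choose Borel mappings $\alpha_i\colon G\times G\to A_i$ such that $\alpha_i(y,\cdot)$ carries $\eta$ to $g_i(y)$ for each $y$. Let every player follow the protocol and then play $\alpha_i(\theta_i,r_i)$. For $l\in e\in\cK$ the pair $(\theta_l,r_l)$ is $\cV_l$-measurable. Hence $(\theta_i,r_i)_{i\in e}$ has distribution $\otimes_{i\in e}(\nu_i\otimes\eta)$, and the profile is an undistinguishable purification of $g$.

Suppose that player $l$ deviates. Compare the new run with the original run at the same type profile, and let $\cV_l$ still denote her view in the original run. We claim that the difference between the two versions of each message is $\cV_l$-measurable. Assume this for the earlier rounds. If the sender is not $l$, additivity makes each coordinate of the difference a sum of coordinates of earlier differences. If the sender is $l$, then what she has received in either run is $\cV_l$-measurable, and so is what she sends. This proves the claim.

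In the same way, her new action $\hat a_l$ is $\cV_l$-measurable, and the new output of each $k\ne l$ is $r_k+\Delta_k$ with $\Delta_k$ being $\cV_l$-measurable. The measure $\eta$ is translation invariant. By secrecy, for each $e\in\cK$ containing $l$, the conditional distribution of
$$\big(\theta_k,\alpha_k(\theta_k,r_k+\Delta_k)\big)_{k\in e\setminus\{l\}}$$
given $\cV_l$ is therefore $\otimes_{k\in e\setminus\{l\}}(\nu_k\otimes g_k)$.

Let $W_l(a_l,\theta_l)$ be the interim payoff of $l$ against $g_{-l}$ in $\Gamma$. Taking the terms of $u_l$ one at a time, we find that her expected payoff from the deviation is
$$\bE\,W_l(\hat a_l,\theta_l)\le\bE\max_{a_l\in A_l}W_l(a_l,\theta_l).$$
Since $g$ is an equilibrium, the right side is her payoff under $g$. This is also her payoff when she does not deviate.
\end{proof}

Each $T_k$ is atomless, so it carries countably many independent uniform elements of $G$ and uniform bits. We call them the \emph{pieces} of player $k$. They may well be functions of $\theta_k$, but they are independent of $t_{-k}$.

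In the constructions below, several elements of $G$ may be packed into one message, and coordinates that are not mentioned are set to $0$ and ignored. Because types are independent, the condition in Definition~\ref{defn-secret} for a pair $(e,l)$ follows from
\begin{quote}
$(*)$\quad conditionally on $(t_l,\theta_{e\setminus\{l\}})$, the items received by $l$ and the outputs $r_k$, $k\in e\setminus\{l\}$, are independent and uniform.
\end{quote}
It is enough to check $(*)$ conditionally on any larger $\sigma$-algebra.

\subsection{Two rounds of talk}

\begin{prop}\label{prop-two}
If at least $d(\cK)$ players are relatively diffuse, then talk of any length $L\ge2$ succeeds.
\end{prop}

\begin{proof}
In each case we give an additive protocol and apply Proposition~\ref{prop-additive}.

\emph{Case $\kappa=2$.} Say $\{1,2\}\notin\cK$. For $k\in\{1,2\}$ and $j\in I$, let $x_{k,j},y_{k,j}\in G$ be distinct pieces of player $k$. In the first round, players $1$ and $2$ exchange the families $(y_{1,j})_j$ and $(y_{2,j})_j$. In the second round, each $j\ge3$ receives
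$$x_{1,j}+y_{2,j}\ \text{ from player }1,\qquad x_{2,j}+y_{1,j}\ \text{ from player }2.$$
Her output $r_j$ is the sum of these two items. Put $r_1=y_{2,1}$ and $r_2=y_{1,2}$.

Let $l\in e\in\cK$. By symmetry assume $2\notin e$, and condition on $t_{-2}$. Player $1$ receives the $y_{2,j}$, and each $r_j$ with $j\ge3$ contains the further piece $x_{2,j}$. This gives $(*)$ for $l=1$. If $l\ge3$, her two items are translates of $y_{2,l}$ and $x_{2,l}$. The output $r_1$ is $y_{2,1}$, and each $r_j$ with $j\ge3$, $j\neq l$, contains $x_{2,j}$. So $(*)$ holds again. Finally, $r_i$ is uniform given $t_{-2}$ for $i\ne2$, and $r_2$ is uniform given $t_{-1}$. Hence each $(\theta_i,r_i)$ has distribution $\nu_i\otimes\eta$.

\emph{Case $3\le\kappa\le n$.} Say player $1$ is relatively diffuse. Split the variable in Fact~\ref{fact-wheel} into $r_1$ and $w_{k,j}$, $k,j\ge2$. In the first round, player $1$ sends $(w_{k,j})_{j\ge2}$ to each $k\ge2$. In the second round, for distinct $k,j\ge2$, player $k$ sends $w_{k,j}+x_{k,j}$ to $j$, where the $x_{k,j}$ are distinct pieces of $k$. Put
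$$r_j=w_{j,j}+\sum_{k\ne1,j}(w_{k,j}+x_{k,j}),\qquad j\ge2.$$

If $l\ge2$, condition on $(\theta_1,t_{-1})$. The items received by $l$ are translates of distinct variables $w_{l,j}$ and $w_{k,l}$. The output $r_1$ is independent of all the $w_{k,j}$. Each $r_j$ with $j\ne1,l$ contains $w_{j,j}$, which occurs in no other output and in no item received by $l$. This gives $(*)$. If $l=1$, choose $c\notin e$ and condition on $t_{-c}$. Player $1$ receives nothing, and each $r_j$ with $j\in e\setminus\{1\}$ is a translate of $x_{c,j}$. This gives $(*)$ again.

\emph{Case $\kappa=\infty$.} Say players $1$ and $2$ are relatively diffuse. Split their variables from Fact~\ref{fact-wheel} into $w_{1,j}$ and $w_{2,j}$, $j\in I$. They send $w_{1,j}$ and $w_{2,j}$ to each $j\ge3$, whose output is the sum. Put $r_1=w_{1,1}$ and $r_2=w_{2,2}$. To obtain $(*)$, condition on $(\theta_2,t_{-2})$ if $l=1$, on $(\theta_1,t_{-1})$ if $l=2$, and on $(\theta_1,\theta_2,t_3,\ldots,t_n)$ if $l\ge3$.
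\end{proof}

\subsection{Long talk with one coin}

The next protocol has three stages. All players but one pass the coin around a ring forever, each adding a new bit of her type. This produces an unlimited supply of bits that are secret from the excluded player. The members of the ring use these bits to send her further pieces of their types in encrypted form. She adds up what she receives and hands the sums back.

\begin{prop}\label{prop-coin}
If $3\le\kappa\le n-1$ and some player $h$ has a fair coin $b$, then talk of infinite length succeeds.
\end{prop}

\begin{proof}
Some set $C$ of $n-1$ players is not in $\cK$. Relabel the players so that $C=\{1,\ldots,n-1\}$ and $h\in\{1,n\}$. Every $e\in\cK$ omits some member of $C$. We take the pieces of $h$ to be independent of $b$, by constructing them separately on $\{b=0\}$ and $\{b=1\}$. All pieces named below are distinct. If $h=n$, the protocol begins with player $n$ sending $b$ to player $1$.

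\emph{Stage 1.} For $u\ge1$, let $[u]$ be the member of $C$ congruent to $u$ modulo $n-1$. Define bits
$$z_1=b,\qquad z_u=z_{u-1}+x_u\quad(u\ge2),$$
where $x_u$ is a one-bit piece of player $[u]$. In round $u+1$, player $[u]$ sends $z_u$ to $[u+1]$.

Call $z_n,z_{2n},z_{3n},\ldots$ the \emph{keys}. The key $z_{vn}$ is computed by player $[vn]=[v]$, so each $j\in C$ computes infinitely many keys. She arranges them, in a fixed way and without repetition, into elements $\omega_{j,0},\omega_{j,1},\ldots,\omega_{j,n}$ of $G$.

\emph{Stage 2.} Each $j\in C$ sends to player $n$ the items
$$y_{j,i}=\omega_{j,i}+x_{j,i},\qquad i\in I,$$
where $x_{j,i}\in G$ is a piece of $j$.

\emph{Stage 3.} Player $n$ forms $s_i=\sum_{j\in C}y_{j,i}$ for $i\in I$, and she sends $s_i$ to $i$ for each $i\in C$. The outputs are
$$r_i=s_i+\omega_{i,0}\quad(i\in C),\qquad r_n=s_n.$$

The stages run concurrently. Each coordinate in Stages 2 and 3 depends on finitely many keys and is sent in the first round in which it is available. We thus have an additive protocol of infinite length. Fix $l\in e\in\cK$ and choose $c\in C\setminus e$. Note that $(t_l,\theta_{e\setminus\{l\}})$ is a function of $t_{-c}$. We verify $(*)$.

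\emph{Suppose that $l=n$.} Condition on $t_{-c}$, on $b$, and on all the $x_{j,i}$. The bits
$$z_n+b,\quad z_{2n}+z_n,\quad z_{3n}+z_{2n},\quad\ldots$$
are sums of the $x_u$ over disjoint blocks of at least $n-1$ consecutive indices. Each block contains a piece of $c$. Hence the keys are independent and uniform, and so are all the $\omega_{j,i}$. Player $n$ receives translates of the $\omega_{j,i}$ with $i\ge1$. Each $r_i$ with $i\in C$ is $\omega_{i,0}$ plus a function of what she receives. This proves $(*)$.

\emph{Suppose that $l\in C$.} We treat her items in three groups.
\begin{enumerate}[(a)]
\item If $l\ge2$, her first bit in Stage 1 is $b+x_2+\cdots+x_{l-1}$. Since $h\notin\{2,\ldots,l\}$, this bit is uniform given $(\theta_h,t_{-h})$, and therefore given $(t_l,\theta_{e\setminus\{l\}})$. If $l=1$, her first bit in Stage 1 is $b+x_2+\cdots+x_{n-1}$. It contains $x_c$, so it is uniform given $(t_{-c},b)$. If $l=1$ and $h=n$, she has also received $b$, which is uniform given $(\theta_n,t_{-n})$. In every case, these one or two bits are independent and uniform given $(t_l,\theta_{e\setminus\{l\}})$.
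\item Each later bit that she receives in Stage 1 differs from her previous one by a sum containing exactly one new piece of $c$. So the later bits are independent and uniform given $t_{-c}$ and the bits in (a).
\item Condition on $t_{-c}$, on $b$, and on all the $x_u$. This fixes the items in (a) and (b), as well as all keys. Each $s_i$ is now a translate of $x_{c,i}$. Hence her remaining item $s_l$ and the outputs $r_k$, $k\ne l$, are independent and uniform.
\end{enumerate}
Together, (a), (b) and (c) give $(*)$. The protocol is $\cK$-secret, and Proposition~\ref{prop-additive} applies.
\end{proof}

\section{Concluding remarks}\label{sec-conclusion}

With independent types and private cheap talk, relative diffuseness is never required of more than two players. How much less will do depends on the interaction structure. When $3\le\kappa\le n-1$, it also depends on the length of the conversation. If no player is relatively diffuse and one player has a fair coin, then the game of Proposition~\ref{prop-test} has a pure strategy equilibrium after infinitely long talk and after no talk of finite length.

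One case is not fully classified. For $3\le\kappa\le n-1$ and infinite talk, we have shown that a fair coin suffices and that a single biased coin does not. We have not determined exactly which other supplies of payoff-irrelevant information suffice. Our equilibrium concept is ex ante Nash equilibrium, as in \cite{HS2014}, and the negative results concern exact equilibria. The positive results use both the independence of types and the privacy of the channels.

\section{Appendix}\label{sec-appen}

We prove that $\cK$-secret protocols do not exist in the cases where the theorems assert failure. List the messages of a protocol as $m_1,m_2,\ldots$, round by round and in a fixed order within each round, and write $m^s=(m_1,\ldots,m_s)$. If $\kappa\ge3$, all pairs belong to $\cK$, and a $\cK$-secret protocol has the following two properties.
\begin{enumerate}
\item[S1.] Every message sent by player $j$ is independent of $\theta_j$.
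\item[S2.] Every output $r_j$ is uniform and independent of $\theta_j$.
\end{enumerate}

\begin{lem}\label{lem-unrestricted}
If $\kappa=\infty$ and at most one player is relatively diffuse, then there is no $\cK$-secret protocol of any length.
\end{lem}

\begin{proof}
Choose $l$ so that no $k\ne l$ is relatively diffuse, and take $D_k$ from Lemma~\ref{lem-poor}. Put $D=T_l\times(\times_{k\ne l}D_k)$. Consider the events that agree on $D$, up to a null set, with an event determined by $(t_l,\theta_{-l})$. They form a $\sigma$-algebra that contains all measurable rectangles. So, for $j\ne l$, the output $r_j$ agrees almost everywhere on $D$ with some measurable $\psi(t_l,\theta_{-l})$. Secrecy for $e=I$ makes $r_j$ uniform and independent of $(t_l,\theta_{-l})$. Hence $\lambda(r_j=\psi(t_l,\theta_{-l}))=0$, which contradicts $\lambda(D)>0$.
\end{proof}

\begin{lem}\label{lem-biased}
Under the hypotheses of Theorem~\ref{thm-coin}(2), there is no $\cK$-secret protocol of any length.
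\end{lem}

\begin{proof}
Let $p=\lambda_h(b=1)\ne1/2$. We show by induction that every message of a $\cK$-secret protocol is almost surely a function of $b$. Suppose that this holds for the messages before $m_s$, and let $j$ be the sender of $m_s$. Then $m_s=f(\theta_j,b)$ almost surely, for some Borel $f$. The coin is independent of $\theta_j$, so the conditional distribution of $m_s$ given $\theta_j=y$ puts mass $1-p$ at $f(y,0)$ and mass $p$ at $f(y,1)$. By S1, this distribution is the same for almost all $y$. Since $p\ne1/2$, it determines $f(y,\epsilon)$ for each value $\epsilon$ that $b$ takes with positive probability. Thus $m_s$ is almost surely a function of $b$.

It follows that $r_1$ is almost surely a function of $(\theta_1,b)$. Given $\theta_1$, it takes at most two values, contrary to S2.
\end{proof}

In the next two lemmas no player is relatively diffuse. We take the sets $D_i$ and a common $\delta$ from Lemma~\ref{lem-poor}, and put $D=\times_iD_i$. Let $\Lambda_s$ be the countable set of atoms of the distribution of $m_s$, and let $\Lambda^s=\Lambda_1\times\cdots\times\Lambda_s$.

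\begin{lem}\label{lem-atoms}
Suppose that $\kappa\ge3$ and no player is relatively diffuse. In any $\cK$-secret protocol, $m^s\in\Lambda^s$ almost everywhere on $D$, for every $s$. Moreover, there is no $\cK$-secret protocol of finite length.
\end{lem}

\begin{proof}
Assume the first assertion for $s-1$, and let $j$ be the sender of $m_s$. Fix $\tau\in\Lambda^{s-1}$. On $\{m^{s-1}=\tau\}$, the message $m_s$ is a function of $t_j$. By Lemma~\ref{lem-poor}(1), $m_s=\varphi_\tau(\theta_j)$ almost everywhere on $D\cap\{m^{s-1}=\tau\}$, for some Borel $\varphi_\tau$. By S1 and Fubini's theorem,
$$\lambda\big(m_s=\varphi_\tau(\theta_j),\ m_s\notin\Lambda_s\big)=\int_{\{y\colon\varphi_\tau(y)\notin\Lambda_s\}}\lambda\big(m_s=\varphi_\tau(y)\big)\,\nu_j(\mathrm{d}y)=0.$$
There are countably many $\tau$, so the assertion holds for $s$.

Suppose that there are only $s$ messages in all. For each $\tau\in\Lambda^s$, the output $r_1$ agrees almost everywhere on $D\cap\{m^s=\tau\}$ with a Borel function of $\theta_1$. By S2, each of these events is null. Hence $\lambda(D)=0$, a contradiction.
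\end{proof}

Proposition~\ref{prop-coin} shows that the last assertion does not extend to infinite length in general. It does extend when $\kappa=n$. The idea is that, up to a constant, a player can receive no more information than any single other player sends. Since every message has one sender and one recipient, these bounds leave no room for secret randomness to accumulate.

\begin{lem}\label{lem-conservation}
If $\kappa=n\ge3$ and no player is relatively diffuse, then there is no $\cK$-secret protocol of infinite length.
\end{lem}

\begin{proof}
Suppose that there is one. Player indices are taken modulo $n$.

\emph{Step 1: a bound on transcripts.} Fix $\tau=(\tau_1,\ldots,\tau_s)\in G^s$. Let $R_l(\tau)\subseteq T_l$ be the set of types of player $l$ that send the messages assigned to her by $\tau$, when they receive the messages addressed to her by $\tau$. Induction on $s$ gives the usual rectangle property
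$$\{m^s=\tau\}=\times_{l\in I}R_l(\tau).$$

Next, replace player $l$ by a machine that sends the messages assigned to her by $\tau$, whatever it receives, and let the others follow the protocol. Let $S_l(\tau)\subseteq T_{-l}$ be the set of profiles for which, in the first $s$ positions, the machine receives exactly the messages addressed to $l$ by $\tau$. Again by induction,
$$E_l(\tau)=R_l(\tau)\times S_l(\tau)$$
is the event that, in the actual run, the messages sent or received by $l$ among the first $s$ agree with $\tau$. In particular, $E_l(\tau)\in\cV_l$ and $E_l(\tau)\supseteq\{m^s=\tau\}$. Put
$$\rho_l(\tau)=\lambda_l(R_l(\tau)),\qquad q_l(\tau)=\lambda_{-l}(S_l(\tau)),\qquad Q(\tau)=\prod_{l\in I}q_l(\tau).$$

Append one more message $v$ to $\tau$, and let $i$ be its recipient. For $l\ne i$ we have $S_l(\tau v)=S_l(\tau)$. As $v$ varies, the sets $S_i(\tau v)$ are disjoint subsets of $S_i(\tau)$. Hence $\sum_{v\in\Lambda_{s+1}}Q(\tau v)\le Q(\tau)$. The empty string has $Q=1$, so
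\begin{equation}\label{eq-Q}
\sum_{\tau\in\Lambda^s}Q(\tau)\le1\qquad\text{for every }s.
\end{equation}

\emph{Step 2: a consequence of secrecy.} Fix $\tau\in\Lambda^s$ with $\lambda(D\cap\{m^s=\tau\})>0$, and drop $\tau$ from the notation. For each $k$, let $B_k$ be the set given by Lemma~\ref{lem-poor}(2) for $R_k$. Since $\lambda_k(R_k\cap D_k)>0$,
\begin{equation}\label{eq-B}
0<\delta\,\nu_k(B_k)\le\lambda_k(R_k\cap\{\theta_k\in B_k\})\le\rho_k.
\end{equation}
Let $X_l=I\setminus\{l,l+1\}$ and $H_l=\{\theta_k\in B_k\text{ for all }k\in X_l\}$. The set $I\setminus\{l+1\}$ belongs to $\cK$, so $E_l$ and $H_l$ are independent. Therefore
$$\rho_l\,q_l\prod_{k\in X_l}\nu_k(B_k)=\lambda(E_l\cap H_l)\ge\lambda(\{m^s=\tau\}\cap H_l)\ge\rho_l\,\rho_{l+1}\,\delta^{n-2}\prod_{k\in X_l}\nu_k(B_k).$$
Cancelling the positive factors gives
\begin{equation}\label{eq-q}
\rho_{l+1}\le\delta^{-(n-2)}q_l\qquad\text{for every }l\in I.
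\end{equation}

\emph{Step 3: the contradiction.} Fix $N\ge1$ and $\varepsilon>0$, and let $\xi$ be the first $N$ coordinates of $r_3$. The variable $\xi$ is $\cV_3$-measurable and takes finitely many values. So there are $s$ and a variable $\xi'$ with values in $\{0,1\}^N$, determined by $t_3$ and the messages that player $3$ receives among the first $s$, such that $\lambda(\xi\ne\xi')<\varepsilon$.

Let $\tau\in\Lambda^s$ be as in Step 2. By Lemma~\ref{lem-poor}, almost everywhere on $D\cap\{m^s=\tau\}$ the event $H_1$ occurs and $\xi'=\varphi_\tau(\theta_3)$, for some Borel $\varphi_\tau$. Secrecy for $l=1$ and $e=I\setminus\{2\}$ says that $\xi$ is uniform on $\{0,1\}^N$ given $\cV_1$ and $(\theta_3,\ldots,\theta_n)$. Consequently,
\begin{align*}
\lambda\big(D\cap\{m^s=\tau\}\cap\{\xi=\xi'\}\big)
&\le\lambda\big(E_1\cap H_1\cap\{\xi=\varphi_\tau(\theta_3)\}\big)\\
&=2^{-N}\rho_1\,q_1\prod_{k\ge3}\nu_k(B_k)\\
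&\le2^{-N}\delta^{-(n-2)}\,q_1\prod_{k\ne2}\rho_k\\
&\le2^{-N}\delta^{-n(n-2)}\,Q(\tau).
\end{align*}
The third line uses \eqref{eq-B}, and the fourth uses \eqref{eq-q} for $l=2,\ldots,n$. Sum over these $\tau$. By Lemma~\ref{lem-atoms} and \eqref{eq-Q},
$$\lambda(D)\le\varepsilon+2^{-N}\delta^{-n(n-2)}.$$
Since $N$ and $\varepsilon$ are arbitrary, $\lambda(D)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm-finite}, \ref{thm-long} and \ref{thm-coin}]
Proposition~\ref{prop-two} gives the positive parts of Theorems~\ref{thm-finite} and~\ref{thm-long}, and Proposition~\ref{prop-coin} gives Theorem~\ref{thm-coin}(1).

By Proposition~\ref{prop-test}, talk of length $L$ fails whenever there is no $\cK$-secret protocol of that length. Suppose that fewer than $d(\cK)$ players are relatively diffuse, so that $\kappa\ge3$. Such a protocol is excluded by Lemma~\ref{lem-unrestricted} if $\kappa=\infty$, by Lemma~\ref{lem-atoms} if $\kappa\le n$ and $L<\infty$, and by Lemma~\ref{lem-conservation} if $\kappa=n$ and $L=\infty$. This proves the negative parts of Theorems~\ref{thm-finite} and~\ref{thm-long}. Theorem~\ref{thm-coin}(2) follows in the same way from Lemma~\ref{lem-biased}.
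\end{proof}

\end{document}
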